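# Testing Against Tree Ordered Alternatives with Many Treatments: Sharp Limits of the Bootstrap Max-D and Min-D Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Halder, Mondal and Kumar (2025) introduced the parametric bootstrap tests Max-D and Min-D for comparing $k$ treatments with a control in the normal one-way model with unknown, unequal variances. They proved asymptotic accuracy for fixed $k$. In this paper, we determine how fast $k$ may grow with the smallest group size $n$.

Their theorem on the joint distribution function of the comparisons extends to $\log k=o(n^{1/2})$, and in balanced designs no estimator is uniformly consistent beyond this range. Both tests remain asymptotically exact when $\log k=o(n^{2/3})$. This is also sharp: in balanced designs with $k\to\infty$ and $(2\log k)^{3/2}/n\to\gamma$, the largest type-I error rate of Min-D at nominal level $\alpha$ tends to $\Phi(3\sqrt3\,\gamma/64-z_\alpha)$. For $\gamma=\infty$ the error rate tends to one even with equal variances. In contrast, Max-D at level $\alpha<1/2$ has size at most $\alpha+O(n^{-1/3})$, uniformly in $k$, the sample sizes and the variances. Finally, we give modified versions of both tests whose sizes are within $O(n^{-1/3})$ of $\alpha$ for every $k$.

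## 1 Introduction

Screening experiments often compare many treatments, each with few replications, against a single control. Let $\mu_0$ be the control mean and $\mu_1,\ldots,\mu_k$ the treatment means. The tree order testing problem is

$$H_0:\mu_0=\cdots=\mu_k\quad\text{against}\quad H_1:\mu_0\le\mu_i\ \text{ for all } i,\ \text{not all equal}.$$

The observations are independent, with

$$X_{ij}\sim N(\mu_i,\sigma_i^2),\qquad j=1,\ldots,n_i,\quad i=0,\ldots,k,$$

and the variances are unknown. We put $n=\min_i n_i$ and call the design *balanced* if all $n_i$ equal $n$.

For a common variance, Dunnett (1955) calibrated the largest studentized difference from the control. Lee (1988) showed that the restricted maximum likelihood estimator of $\mu_0$ deteriorates as $k$ grows. Futschik and Pflug (1998) approximated the tree order likelihood ratio test for large $k$ and equal variances.

For unequal variances, Alver and Zhang (2023) used a parametric bootstrap. Halder, Mondal and Kumar (2025) applied this bootstrap to the largest and the smallest Welch statistic, and named the resulting tests Max-D and Min-D. Their Theorem 3 shows that the bootstrap consistently estimates the joint null distribution function of the $k$ Welch statistics. It assumes that $k$ and the variances are fixed and that the sampling fractions converge.

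There is also a general theory of bootstrap approximations in growing dimension $k$. The bounds of Chernozhukov, Chetverikov, Kato and Koike (2022) allow $\log k=o(n^{1/5})$. Chernozhukov, Chetverikov and Koike (2023) reach $\log k=o(n^{1/3})$, up to logarithmic factors, for uniformly nondegenerate correlation matrices. Koike (2024) expands the coverage error within that range. Wu, Guo and Zhou (2026) treat self-normalized maxima, including Welch statistics, under low moment assumptions. For the calibration of individual $t$ tests, Fan, Hall and Yao (2007) allow $\log k=o(n^{1/2})$. Pötscher and Preinerstorfer (2023) show that extreme heteroscedasticity can give wild bootstrap tests size one.

These works concern other resampling schemes, mostly under far more general error distributions. They do not determine the range of validity of Max-D and Min-D. In this paper, we determine it under normality.

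1. The joint distribution function is consistently estimated if $\log k=o(n^{1/2})$. In balanced designs no estimator has a larger range of uniform consistency (Theorem 1).
2. For $\alpha<1/2$, the size of Max-D is at most $\alpha+O(n^{-1/3})$, with no restriction on $k$ (Theorem 2).
3. Both tests are asymptotically exact if $\log k=o(n^{2/3})$. For balanced designs with equal treatment variances we find their limiting sizes at and beyond this threshold. We also find the worst limiting size of Min-D over all variances (Theorem 3).
4. If one degree of freedom per treatment is given up and the resampling is changed, both sizes are within $O(n^{-1/3})$ of $\alpha$ for every $k$ (Theorem 4).

Sect. 2 describes the null distributions. The joint distribution function is studied in Sect. 3, and the sizes in Sect. 4. The modified tests are given in Sect. 5. The Appendix lists the standard results used and proves four preliminary lemmas.

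## 2 Null Distributions of the Max-D and Min-D Statistics

Let $\bar X_i$ and $S_i^2$ be the sample mean and the unbiased sample variance of group $i$. Define

$$D_i=\frac{\bar X_i-\bar X_0}{\sqrt{S_i^2/n_i+S_0^2/n_0}},\qquad D_{Max}=\max_{1\le i\le k}D_i,\qquad D_{Min}=\min_{1\le i\le k}D_i .$$

The bootstrap draws group $i$ from $N(0,S_i^2)$ and recomputes these statistics. Each test rejects when its statistic exceeds the corresponding bootstrap $(1-\alpha)$-quantile. We use exact quantiles, without Monte Carlo error. The null rejection probabilities, or sizes, at given variances are denoted by $\alpha_{Max}$ and $\alpha_{Min}$.

Throughout, $k\ge2$, $n\ge2$, and

$$\nu_i=n_i-1,\qquad \nu=n-1,\qquad L=\sqrt{2\log k}.$$

The standard normal density and distribution function are $\phi$ and $\Phi$, with $\bar\Phi=1-\Phi$ and $\bar\Phi(z_\alpha)=\alpha$. The variable $Z$ is standard normal and independent of everything else. Constants $C,c>0$ are absolute unless stated otherwise. Limits are taken along sequences of designs, along which the variances may change. Limit statements for arbitrary variances are therefore uniform in the variances.

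Under $H_0$, with common mean $\mu$, put

$$Z_i=\frac{\sqrt{n_i}(\bar X_i-\mu)}{\sigma_i},\qquad V_i=\frac{S_i^2}{\sigma_i^2},\qquad y_i=\frac{\sigma_0/\sqrt{n_0}}{\sigma_i/\sqrt{n_i}}.$$

The variables $Z_i\sim N(0,1)$ and $V_i\sim\chi^2_{\nu_i}/\nu_i$ are all independent, and

$$D_i=\frac{Z_i-y_iZ_0}{\sqrt{V_i+y_i^2V_0}}.$$

Let $G_{\mathbf y}$ be the distribution function of $\mathbf D=(D_1,\ldots,D_k)$, and $F_{\mathbf y}$ that of $D_{Max}$. The latter is continuous and strictly increasing. Their bootstrap versions are $G^*=G_{\hat{\mathbf y}}$ and $F^*=F_{\hat{\mathbf y}}$, where $\hat y_i=y_i\sqrt{V_0/V_i}$.

Changing the signs of all $Z_i$ turns $D_{Min}$ into $-D_{Max}$ and leaves $\hat{\mathbf y}$ unchanged. The same symmetry holds in the bootstrap. Hence, with $U=F^*(D_{Max})$,

$$\alpha_{Max}=P(U>1-\alpha),\qquad \alpha_{Min}=P(U<\alpha).\tag{2.1}$$

As in the classical computation of Dunnett's probabilities, we condition on the control. Define

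$$u(d,z,y,v)=yz+d\sqrt{v+y^2},\qquad p_i(d,z,y)=E\,\bar\Phi\big(u(d,z,y,V_i)\big),$$

$$h_{\mathbf y}(\mathbf t,z)=\prod_{i=1}^k\{1-p_i(t_i,z,y_i)\},\qquad H_{\mathbf y}(\mathbf t)=E\,h_{\mathbf y}(\mathbf t,Z).$$

A scalar in place of $\mathbf t$ or $\mathbf y$ denotes a constant vector. In balanced designs we write $p$ for $p_i$. The function $h_{\mathbf y}$ increases in $z$, and $H_{\mathbf y}$ is the distribution function of $\mathbf D$ with $V_0$ replaced by $1$.

Given $(Z_0,V_0)$, the $D_i$ are independent and

$$P(D_i>d\mid Z_0,V_0)=p_i\big(d,Z_0/\sqrt{V_0},\,y_i\sqrt{V_0}\big).\tag{2.2}$$

The total variation distance between $N(0,1/v)$ and $N(0,1)$ is at most $C|v-1|$. Therefore

$$\sup_{\mathbf t}\big|P(\mathbf D\le\mathbf t\mid V_0)-H_{\mathbf y\sqrt{V_0}}(\mathbf t)\big|\le C|V_0-1|,\qquad E|V_0-1|\le\sqrt{2/\nu}.\tag{2.3}$$

With $a=\sqrt{v/(v+y^2)}$ and $b=y/\sqrt{v+y^2}$, differentiation gives

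$$y\,\partial_yu=b^2u+z\sqrt v\,ab,\qquad 2v\,\partial_vu=a^2u-z\sqrt v\,ab.\tag{2.4}$$

When $L^2=o(\nu)$, put $\varepsilon_0=(L^2/\nu)^{1/4}$ and call $v$ *typical* if $|v-1|\le\varepsilon_0$. Then $\varepsilon_0\to0$. By (A1) of the Appendix, $V_i$ is atypical with probability $o(1/k)$, uniformly in $i$.

**Lemma 1.** Let $L^2=o(\nu)$. For arbitrary $\mathbf y$ and $\mathbf y'$:

(a) if $L\max_i|y_i'/y_i-1|\to0$, then $\sup_{\mathbf t}|H_{\mathbf y'}(\mathbf t)-H_{\mathbf y}(\mathbf t)|\to0$;

(b) $\sup_{\mathbf t}|G_{\mathbf y}(\mathbf t)-H_{\mathbf y}(\mathbf t)|\to0$.

**Lemma 2.** Let the design be balanced, $k\to\infty$ and $L^2=o(\nu)$. Fix $y>0$ and $z$, and define $d_z$ by $k\,p(d_z,z,y)=1$. Then $u(d_z,z,y,v)\sim L$ uniformly over typical $v$. Moreover, if $L(r-1)\to\theta\in[0,\infty)$, then

$$F_{ry}(d_z)\to\Phi\Big(\frac{\theta y}{1+y^2}-z\Big).$$

**Lemma 3.** (a) Let $\nu>2$. Suppose that $f_i:(0,\infty)\to[0,1]$ are locally Lipschitz and $E[V_i^2f_i'(V_i)^2]\le A\,Ef_i(V_i)$. Then

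$$\operatorname{Var}\prod_{i=1}^k\{1-f_i(V_i)\}\le \frac{2A}{\nu-2}.$$

(b) Let $\pi_i,\pi_i'\in[0,1]$ satisfy $\pi_i'\ge(1-\varepsilon)\pi_i-e_i$, where $e_i\ge0$ and $0\le\varepsilon\le1/2$. Then

$$\prod_i(1-\pi_i')\le\prod_i(1-\pi_i)+2\varepsilon+\sum_ie_i.$$

**Lemma 4.** For $q>0$, put $\rho=\sqrt{a^2+b^2q^2}$. Both $\rho$ and $q/\rho$ lie between $1$ and $q$, and

$$u(d,z,qy,v)=\rho\,u(d,zq/\rho,y,v).$$

For every real $x$ there is an $\omega$ between $q$ and $1/q$ such that

$$\bar\Phi(\rho x)=\omega\,\bar\Phi(x)\,e^{\lambda(1-q^2)},\qquad\text{where }\lambda=b^2\max(x,0)^2/2.$$

## 3 Asymptotic Accuracy

The following theorem gives the range in which Theorem 3 of Halder, Mondal and Kumar (2025) remains true. It also shows that changing the estimator cannot enlarge this range.

**Theorem 1.** (a) If $\log k=o(\sqrt n)$, then for arbitrary sample sizes and variances

$$\sup_{\mathbf t\in\mathbb R^k}|G^*(\mathbf t)-G_{\mathbf y}(\mathbf t)|\xrightarrow{P}0.$$

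(b) If the design is balanced, $n\to\infty$ and $\liminf(\log k)/\sqrt n>0$, then under $H_0$

$$\liminf\ \inf_{\hat G}\ \sup_{\sigma_0,\ldots,\sigma_k}E\sup_{\mathbf t}|\hat G(\mathbf t)-G_{\mathbf y}(\mathbf t)|>0,$$

where $\hat G$ ranges over all estimators.

*Proof.* (a) By (A1), $\max_{0\le i\le k}|V_i-1|=O_P(L/\sqrt\nu)$. Hence $L\max_i|\hat y_i/y_i-1|=O_P(L^2/\sqrt\nu)=o_P(1)$. Apply both parts of Lemma 1.

(b) Take $\mu=0$. Choose $c_1>0$ such that $m=\lfloor e^{c_1\sqrt n}\rfloor$ eventually satisfies $m^3\le k$. Put $\delta^2=(\log m)/(2n)$. Under $P_0$, let all variances equal $1$.

Divide the first $m^3$ treatments into $m$ blocks of size $m^2$. Form a set $J$ by choosing one treatment from each block, uniformly and independently. Under $P_J$, the treatments in $J$ have variance $1-\delta$, and all other groups have variance $1$.

The likelihood ratio of one altered group has second moment $(1-\delta^2)^{-n/2}\le e^{n\delta^2}=\sqrt m$ under $P_0$. So the likelihood ratio of the mixture $E_JP_J$ has second moment at most $(1+m^{-3/2})^m$, which tends to $1$. The total variation distance between the mixture and $P_0$ thus tends to zero.

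Under $P_J$, we have $y_i=r=(1-\delta)^{-1/2}$ for $i\in J$, and $\sqrt{2\log m}\,(r-1)\to c_1/2$. Let $t_i\to\infty$ for $i\notin J$, and apply Lemma 2 to the remaining $m$ treatments, with $y=1$ and $z=0$. For every $J$, the distribution functions of $\mathbf D$ under $P_J$ and $P_0$ then differ by at least $\Delta-o(1)$, where $\Delta=\Phi(c_1/4)-1/2$.

Consider the event that $\hat G$ is within $\Delta/2$ of the distribution function under $P_0$. Off this event the loss under $P_0$ is at least $\Delta/2$. On it, the loss under each $P_J$ is at least $\Delta/2-o(1)$. The maximal risk is therefore at least $\Delta/4-o(1)$. ∎

## 4 Size Analysis

The supremum in Theorem 1 can single out the treatments whose variances are badly estimated. The tests use a common cutoff for all treatments, so these errors are averaged. To describe the average, let $V_i'$ be an independent copy of $V_i$, and define

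$$\bar p_i(d,z,y)=E\,p_i\big(d,z,y/\sqrt{V_i'}\big),\qquad \bar H_{\mathbf y}(d)=E\prod_{i=1}^k\{1-\bar p_i(d,Z,y_i)\}.$$

Write $\mathbf y/\sqrt{\mathbf V}$ for the vector $(y_i/\sqrt{V_i})_{i=1}^k$. By independence, $E\,H_{\mathbf y/\sqrt{\mathbf V}}(d)=\bar H_{\mathbf y}(d)$.

### 4.1 The Max-D Test for an Arbitrary Number of Treatments

**Lemma 5.** For every design, every $\mathbf y$ and every real $d$:

(a) $\operatorname{Var}H_{\mathbf y/\sqrt{\mathbf V}}(d)\le C/\nu$;

(b) $\bar H_{\mathbf y}(d)\le H_{\mathbf y}(d)+C\nu^{-1/3}$;

(c) $F_{\mathbf y}(d)\le\max\{1/2,H_{\mathbf y}(d)\}+C\nu^{-1/2}$.

*Proof.* We may assume that $\nu$ exceeds a large absolute constant. We use the bound $\phi(u)^2(1+u^2)\le C\bar\Phi(u)$, valid for all real $u$.

(a) By (2.4) and the Cauchy–Schwarz inequality,

$$(y\,\partial_yp_i)^2\le E[\phi(u)^2(1+u^2)]\;E[1+z^2V_i]\le C(1+z^2)\,p_i .$$

Apply Lemma 3(a) to $f_i(v)=p_i(d,z,y_i/\sqrt v)$. For fixed $z$, the product has variance at most $C(1+z^2)/\nu$. Averaging over $z$ and using Jensen's inequality proves (a).

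(b) Put $\varepsilon=\nu^{-1/3}$, $q=(V_i')^{-1/2}$ and $\xi=1-q^2$. When $|\xi|\le\varepsilon$, Lemma 4 gives

$$\bar\Phi\big(u(d,z,qy,v)\big)\ge(1-\varepsilon)\,\bar\Phi(x)\,e^{\lambda\xi},\qquad x=u(d,z+\varepsilon|z|,y,v),$$

where $\lambda\ge0$ does not depend on $\xi$. We claim that

$$E[e^{\lambda\xi};|\xi|\le\varepsilon]\ge1-C\nu^{-1/2}\quad\text{for all }\lambda\ge0.\tag{4.1}$$

By the central limit theorem, $P(\nu_i^{-1/2}\le\xi\le\varepsilon)\ge c$. If $\lambda\ge\sqrt{\nu_i}\log(1/c)$, this event alone contributes at least $1$.

For smaller $\lambda$, note that $E\xi=-2/(\nu_i-2)$ and $E\xi^2\le C$. Also, (A1) gives $P(|\xi|>\varepsilon)\le2\exp(-\nu_i^{1/3}/32)$. Hence $E[\xi\mid|\xi|\le\varepsilon]\ge-C/\nu_i$, and Jensen's inequality gives (4.1).

It follows that $\bar p_i(d,z,y)\ge(1-C\varepsilon)\,p_i(d,z+\varepsilon|z|,y)$. By Lemma 3(b),

$$\bar H_{\mathbf y}(d)\le E\,h_{\mathbf y}(d,Z+\varepsilon|Z|)+C\varepsilon.$$

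The total variation distance between $Z+\varepsilon|Z|$ and $Z$ is at most $C\varepsilon$. This proves (b).

(c) If $d\le0$, then $F_{\mathbf y}(d)\le P(D_1\le0)=1/2$. Let $d>0$, and condition on $V_i=v_i$ for $1\le i\le k$. By (A2), we may replace $V_0$ by $1+\tau\zeta$, with $\tau=\sqrt{2/\nu_0}$ and $\zeta$ standard normal, at a cost of $C\nu^{-1/2}$. The event $\{D_{Max}\le d\}$ becomes

$$B=\Big\{(z_0,\ldots,z_k,\zeta):\ 1+\tau\zeta\ge0,\ \ z_i-y_iz_0\le d\sqrt{v_i+y_i^2(1+\tau\zeta)}\ \text{ for all }i\Big\}.$$

This set is convex, because the square root is concave.

Let $\Phi(\psi(\zeta))$ be the standard Gaussian measure of the section of $B$ at $\zeta$. By Ehrhard's inequality (A4), $\psi$ is concave on $[-1/\tau,\infty)$. Thus $\psi(\zeta)\le\psi(0)+\beta\zeta$ for some $\beta$. The Gaussian measure of $B$ is therefore at most

$$E\,\Phi(\psi(0)+\beta Z)=\Phi\Big(\frac{\psi(0)}{\sqrt{1+\beta^2}}\Big)\le\max\{1/2,R(\mathbf v)\},$$

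where $R(\mathbf v)=\Phi(\psi(0))=E\prod_i\Phi(u(d,Z,y_i,v_i))$. This comparison of a convex set with a central section is a known use of Ehrhard's inequality; see Dadush et al. (2019).

Since $ER(\mathbf V)=H_{\mathbf y}(d)$, it remains to show that $\operatorname{Var}R(\mathbf V)\le C/\nu$. For $f_i(v)=\bar\Phi(u(d,z,y_i,v))$, (2.4) gives $v^2f_i'(v)^2\le C(1+z^2v)f_i(v)$. As $d>0$, $f_i$ is decreasing, and so $E[V_if_i(V_i)]\le Ef_i(V_i)$. Lemma 3(a) now applies as in part (a). ∎

**Theorem 2.** For each $\alpha\in(0,1/2)$ there is a constant $C_\alpha$ such that

$$\alpha_{Max}\le\alpha+C_\alpha\,n^{-1/3}$$

for every $k$, all sample sizes and all variances.

*Proof.* We may assume that $\nu$ is large in terms of $\alpha$. Condition on $V_0$ and put $\mathbf w=\mathbf y\sqrt{V_0}$, so that $\hat{\mathbf y}=\mathbf w/\sqrt{\mathbf V}$. Choose $d$ with $H_{\mathbf w}(d)=1-\alpha-C_1\nu^{-1/3}$, where $C_1$ is a large absolute constant.

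By Lemma 5(a), (b) and Chebyshev's inequality,

$$H_{\hat{\mathbf y}}(d)\le H_{\mathbf w}(d)+C\nu^{-1/3}$$

outside an event of conditional probability at most $C\nu^{-1/3}$. When this inequality holds, Lemma 5(c) applied to $\hat{\mathbf y}$ gives $F^*(d)\le1-\alpha$. Rejection then requires $D_{Max}>d$. By (2.3),

$$P(D_{Max}>d\mid V_0)\le\alpha+C_1\nu^{-1/3}+C|V_0-1|.$$

Taking expectations completes the proof. ∎

**Remark 1.** The simultaneous lower confidence bounds for $\mu_i-\mu_0$ obtained from Max-D have coverage $1-\alpha_{Max}$ at every mean vector. By Theorem 2, this is at least $1-\alpha-C_\alpha n^{-1/3}$ for any number of treatments.

### 4.2 The Threshold for Exactness and the Failure of Min-D

Define

$$\kappa(y)=\frac{y^3}{4(1+y^2)^2}.$$

Then $\kappa(1)=1/16$, and the maximum of $\kappa$ is $\kappa(\sqrt3)=3\sqrt3/64$.

**Theorem 3.** Fix $\alpha\in(0,1)$.

(a) If $\log k=o(n^{2/3})$, then for arbitrary sample sizes and variances $\sup_d|F^*(d)-F_{\mathbf y}(d)|\xrightarrow{P}0$, and both $\alpha_{Max}$ and $\alpha_{Min}$ tend to $\alpha$.

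In (b) and (c), let the design be balanced, $k\to\infty$ and $(2\log k)^{3/2}/n\to\gamma\in(0,\infty]$.

(b) If $\sigma_0/\sigma_i=y$ for all $i\ge1$, with $y$ fixed, then

$$\alpha_{Min}\to\Phi\big(\kappa(y)\gamma-z_\alpha\big),\qquad\alpha_{Max}\to\Phi\big(-\kappa(y)\gamma-z_\alpha\big).$$

For $\gamma=\infty$, which includes the case of fixed $n$, these limits are $1$ and $0$.

(c) Over all variances,

$$\sup_{\sigma_0,\ldots,\sigma_k}\alpha_{Min}\to\Phi\Big(\frac{3\sqrt3}{64}\,\gamma-z_\alpha\Big).$$

The main step is to show that estimating the treatment variances acts like a shift of the standardized control mean by $\kappa\gamma$.

**Lemma 6.** (a) Suppose that $\nu\to\infty$, $L^3/\nu\to\gamma<\infty$, and $\kappa(y_i)\le\kappa_0$ for all $i$. For fixed $\delta>\kappa_0\gamma$, uniformly in $d$,

$$\bar H_{\mathbf y}(d)\ge\Phi\big(\Phi^{-1}(H_{\mathbf y}(d))-\delta\big)-o(1).$$

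(b) In the setting of Lemma 2, suppose that $L^3/\nu\to\gamma\in(0,\infty]$. For fixed $0<\delta<\kappa(y)\gamma$,

$$\limsup\bar H_y(d_z)\le\Phi(-z-\delta).$$

*Proof.* (a) Fix $z$. We show that, uniformly in $i$ and $d$,

$$\bar p_i(d,z+\delta,y_i)\le(1+o(1))\,p_i(d,z,y_i)+o(1/k).\tag{4.2}$$

Write $y=y_i$ and $q=(V_i')^{-1/2}$. Choose $\delta'$ and $\eta>0$ with $(1+\eta)\kappa_0\gamma<\delta'<\delta$. Atypical values of $V_i$ or $V_i'$ contribute $o(1/k)$. For typical values, Lemma 4 gives, eventually,

$$\bar\Phi\big(u(d,z+\delta,qy,v)\big)\le\bar\Phi(\rho x),\qquad x=u(d,z,y,v)+y\delta'.$$

Put $M=(1+\varepsilon_0)(L+\log\nu)$, so that $M^3/\nu\to\gamma$. If $x>M$, then $\bar\Phi(\rho x)\le\bar\Phi(L+\log\nu)=o(1/k)$.

Let $x\le M$. Then $\lambda=b^2\max(x,0)^2/2=o(\nu)$. Since $1-q^2\le V_i'-1$, Lemma 4 and (A1) give

$$E[\bar\Phi(\rho x);V_i'\text{ typical}]\le(1+o(1))\,\bar\Phi(x)\,e^{\lambda^2/(\nu-2\lambda)}.$$

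For (4.2), it suffices to prove that

$$\bar\Phi(x)\,e^{\lambda^2/(\nu-2\lambda)}\le\bar\Phi(x-y\delta').\tag{4.3}$$

This is clear for $x\le0$. For $0<x\le M$, put $s=(1+\eta)b^4x^3/(4\nu)$. Since $b^4/4=(1+o(1))\,y\kappa(y)$, eventually $s\le y\delta'$. Also $s/x\to0$ uniformly. The Mills ratio $\bar\Phi/\phi$ is decreasing, so

$$\frac{\bar\Phi(x-s)}{\bar\Phi(x)}\ge e^{sx-s^2/2}=e^{(1+\eta-o(1))\lambda^2/\nu}.$$

This proves (4.3), and hence (4.2).

By Lemma 3(b) and dominated convergence, $\bar H_{\mathbf y}(d)\ge E\,h_{\mathbf y}(d,Z-\delta)-o(1)$. Finally, by the Neyman–Pearson lemma, every function $h$ with values in $[0,1]$ satisfies $Eh(Z-\delta)\ge\Phi(\Phi^{-1}(Eh(Z))-\delta)$.

(b) Choose $\delta<\delta'<\kappa(y)\gamma$, and put $s=y^2L^2/\{(1+y^2)\nu\}$. Then $s\to0$, and

$$\Lambda:=\nu s^2/4=y\kappa(y)L^4/\nu\to\infty.$$

By (A2), the event $1+s\le V_i'\le1+2s$ has probability $e^{-(1+o(1))\Lambda}$.

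Let $v$ be typical. Then $u_0=u(d_z,z,y,v)\sim L$ by Lemma 2. On the event above, Lemma 4 with $x=u_0+y\delta'$ gives

$$\bar\Phi\big(u(d_z,z+\delta,qy,v)\big)\ge\bar\Phi(x)\,e^{(2+o(1))\Lambda}=\bar\Phi(u_0)\,e^{(2+o(1))\Lambda-(1+o(1))y\delta'L}.$$

Moreover, $kE[\bar\Phi(u_0);V_i\text{ typical}]\to1$. Therefore

$$\log\{k\,\bar p_i(d_z,z+\delta,y)\}\ge yL\big\{(1+o(1))\kappa(y)L^3/\nu-(1+o(1))\delta'\big\}\to\infty .$$

As $\bar p_i$ decreases in its second argument, the product defining $\bar H_y(d_z)$ tends to zero on $\{Z\le z+\delta\}$. This proves (b). ∎

*Proof of Theorem 3.* Suppose that $L^2=o(\nu)$. Since $L|\sqrt{V_0}-1|\xrightarrow{P}0$, Lemmas 1 and 5(a) give, for every nonrandom sequence $d$,

$$F^*(d)=\bar H_{\mathbf y}(d)+o_P(1),\qquad F_{\mathbf y}(d)=H_{\mathbf y}(d)+o(1).\tag{4.4}$$

(a) By (4.4), Lemma 5(b) and Lemma 6(a) with $\gamma=0$, we have $F^*(d)-F_{\mathbf y}(d)\xrightarrow{P}0$. Applying this on a fine finite grid of quantiles of $F_{\mathbf y}$ and using monotonicity gives uniform convergence. Thus $U$ is asymptotically uniform, and (2.1) gives the sizes.

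(b) By passing to subsequences, it suffices to consider two cases.

*Case 1: $L^2=o(\nu)$.* This always holds if $\gamma<\infty$. Lemmas 2 and 6 and (4.4) give, for every $z$,

$$F_y(d_z)\to\Phi(-z),\qquad F^*(d_z)\xrightarrow{P}\Phi\big(-z-\kappa(y)\gamma\big).$$

By monotonicity of $F^*$, it follows that $P(U<\beta)\to\Phi(\Phi^{-1}(\beta)+\kappa(y)\gamma)$ for $0<\beta<1$. Now use (2.1).

*Case 2: $L^2\ge c_0\nu$ for some $c_0>0$.* Here $\gamma=\infty$, and we must show that $U\xrightarrow{P}0$. We may assume that $\nu$ is constant or tends to infinity.

Fix $K>1$, and let

$$\mathcal E=\{|Z_0|\le K\sqrt{V_0},\ |\log V_0|\le K/\sqrt\nu\}.$$

Let $\mathcal E^*$ be its bootstrap counterpart. Each has probability at least $1-\eta_K$, where $\eta_K$ does not depend on $\nu$ and tends to zero as $K\to\infty$. Condition on a value of $V_0$ allowed by $\mathcal E$. Then $w=y\sqrt{V_0}$ lies in a fixed compact subset of $(0,\infty)$.

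Define $d$ by $k\,p(d,-K,w)=1/K$. By (2.2),

$$P(D_{Max}>d,\ \mathcal E\mid V_0)\le1/K.$$

Since $P(V_i\le1)\ge1/2$, we have $p(d,-K,w)\ge\frac12\bar\Phi\big(\max(d,0)\sqrt{1+w^2}\big)$. Hence $d\ge c_1L$ for large $k$. The positive constants $c_1,c_2$ depend only on $K$ and $y$.

Let $s>0$ be fixed, with $s\ge K/\sqrt\nu$ eventually. Call treatment $i$ *inflated* if $V_i\ge e^{2s}$. On $\mathcal E^*$, the bootstrap version of (2.2) shows that an inflated treatment has $D_i^*>d$ with conditional probability at least $E\bar\Phi(u_1(V_i'))$, where

$$u_1(v)=Kw+d\sqrt{v+w^2e^{-s}}.$$

Put $u_0(v)=-Kw+d\sqrt{v+w^2}$. For $v\le1$ and large $k$, both quantities are positive, and

$$u_0^2-u_1^2=d^2w^2(1-e^{-s})-O(d)\ge2c_2(1-e^{-s})L^2.$$

Hence $\bar\Phi(u_1)\ge\bar\Phi(u_0)\exp\{c_2(1-e^{-s})L^2\}$. Since $\bar\Phi(u_0(v))$ decreases in $v$, the range $v\le1$ contributes at least half of $p(d,-K,w)$. The conditional probability above is thus at least

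$$\pi=\frac{\exp\{c_2(1-e^{-s})L^2\}}{2Kk}.$$

Let $N$ be the number of inflated treatments, which is binomial. If $\nu$ is constant, take $s=K$. If $\nu\to\infty$, then (A2) gives $P(V_i\ge e^{2s})\ge e^{-2s^2\nu}$ eventually, for fixed $s\le1/2$. In this case take $s$ so small that $c_2c_0(1-e^{-s})>2s^2$.

In both situations $\pi EN\to\infty$. As $\pi\le1$, also $EN\to\infty$, and so $\pi N\xrightarrow{P}\infty$. Consequently,

$$F^*(d)\le\eta_K+(1-\pi)^N=\eta_K+o_P(1).$$

It follows that $\limsup P(U>2\eta_K)\le\eta_K+1/K$. Letting $K\to\infty$ completes Case 2.

(c) The lower bound is (b) with $y=\sqrt3$. For the upper bound, let $\gamma<\infty$ and take any sequence of variances. Fix $3\sqrt3\gamma/64<\delta<\delta_1$, and choose $d$ with $F_{\mathbf y}(d)=\Phi(\delta_1-z_\alpha)$.

By (4.4) and Lemma 6(a), $F^*(d)>\alpha$ with probability tending to one. On this event, $U<\alpha$ implies $D_{Max}<d$. Thus $\limsup\alpha_{Min}\le\Phi(\delta_1-z_\alpha)$. Let $\delta_1$ decrease to $3\sqrt3\gamma/64$. ∎

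Table 1 evaluates these formulas. Its entries are limits, and we make no claim about their accuracy for small $k$.

**Table 1** Limiting sizes in balanced designs for $\alpha=0.05$

| $\gamma$ | 0 | 4 | 8 | 16 | 32 | $\infty$ |
|---|---|---|---|---|---|---|
| Max-D, equal variances | 0.050 | 0.029 | 0.016 | 0.004 | 0.0001 | 0 |
| Min-D, equal variances | 0.050 | 0.082 | 0.126 | 0.260 | 0.639 | 1 |
| Min-D, worst variances | 0.050 | 0.093 | 0.160 | 0.365 | 0.830 | 1 |

## 5 Rotation Based Max-D and Min-D Tests

The distortion in Theorem 3 comes from the bias $\bar p_i-p_i$. It can be removed by resampling each treatment group with its residual sum of squares held fixed. This is the device behind rotation tests (Langsrud 2005) and unbiased estimation of normal tail probabilities (Lieberman and Resnikoff 1955). Such a resample has one degree of freedom fewer than the data, so we also remove one from the observed treatment variances.

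**Algorithm 1** Rotation based tests, for $n\ge3$

*Step 1.* For $i\ge1$, let $\tilde S_i^2$ be the sample variance of the first $n_i-1$ observations in group $i$. Compute

$$\tilde D_i=\frac{\bar X_i-\bar X_0}{\sqrt{\tilde S_i^2/n_i+S_0^2/n_0}}.$$

*Step 2.* Independently draw $\bar X_0^\circ\sim N(0,S_0^2/n_0)$ and $T_i\sim t_{n_i-2}$ for $i\ge1$. Put

$$S_i^{\circ2}=\frac{(n_i-1)S_i^2}{n_i-2+T_i^2},\qquad D_i^\circ=\frac{T_iS_i^\circ/\sqrt{n_i}-\bar X_0^\circ}{\sqrt{S_i^{\circ2}/n_i+S_0^2/n_0}}.$$

*Step 3.* The modified Max-D test rejects if $\max_i\tilde D_i$ exceeds the conditional $(1-\alpha)$-quantile of $\max_iD_i^\circ$. The modified Min-D test uses minima in the same way.

**Theorem 4.** For every $\alpha\in(0,1)$, every $k$, all sample sizes with $n\ge3$ and all variances, the size of each test in Algorithm 1 differs from $\alpha$ by at most $Cn^{-1/3}$.

*Proof.* We may assume that $\nu\ge8$. Condition on $V_0$ and put $\mathbf w=\mathbf y\sqrt{V_0}$. Define $\tilde H$ as $H$, with $\nu_i$ replaced by $\nu_i'=\nu_i-1$ for $i\ge1$. Then (2.3) holds for $\tilde{\mathbf D}$ and $\tilde H$. Let $F^\circ$ be the distribution function of $\max_iD_i^\circ$ given the data. We show that

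$$E[F^\circ(d)\mid V_0]=\tilde H_{\mathbf w}(d),\qquad\operatorname{Var}(F^\circ(d)\mid V_0)\le C/\nu.\tag{5.1}$$

Put $s_i^2=\nu_iV_i/(\nu_i'+T_i^2)$. Then

$$D_i^\circ=\frac{T_is_i-w_iZ}{\sqrt{s_i^2+w_i^2}}.$$

The length and the direction of a standard Gaussian vector in $\mathbb R^{\nu_i}$ are independent. It follows that, after averaging over $V_i$, the variables $T_is_i$ and $s_i^2$ are independent, with laws $N(0,1)$ and $\chi^2_{\nu_i'}/\nu_i'$. This proves the first part of (5.1).

For the second part, fix $z$ with $z^2\le\nu$, and put $f_i(v)=P(D_i^\circ>d\mid Z=z,V_i=v,V_0)$. Then $f_i(v)=P(\Psi(T_i,v)>0)$, where

$$\Psi(t,v)=t-u\Big(d,\,z,\,w_i\sqrt{\tfrac{\nu_i'+t^2}{\nu_iv}},\,1\Big).$$

At a zero of $\Psi$, (2.4) gives

$$v\,\partial_v\Psi=\frac{b^2t+zab}{2},\qquad \partial_t\Psi=\frac{\nu_i'+a^2t^2-zabt}{\nu_i'+t^2}\ge\frac{\nu_i'-z^2/4}{\nu_i'+t^2}\ge\frac1{2(1+t^2)}.$$

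So for each $v$ there is at most one zero $t(v)$. It exists on an open set of $v$, where it satisfies

$$|v\,t'(v)|\le(|t|+|z|)(1+t^2).$$

Let $g$ and $Q$ be the density and the survival function of $T_i$. On this open set $f_i(v)=Q(t(v))$, and elsewhere $f_i(v)\in\{0,1\}$. By dominated convergence, $f_i$ is continuous.

Since $|g'(t)|\le2|t|g(t)$, we have $g(t)\le C(1+|t|)Q(t)$. Since $\nu_i'\ge7$, we also have $g(t)\le C(1+|t|)^{-7}$. Therefore, on the open set,

$$v^2f_i'(v)^2\le(1+z^2)(1+t^2)^3g(t)^2\le C(1+z^2)f_i(v).$$

It follows that $f_i$ is locally Lipschitz, with $f_i'=0$ almost everywhere off that set. Lemma 3(a) bounds the variance of $\prod_i(1-f_i(V_i))$ by $C(1+z^2)/\nu$. Averaging over $z$ and using $P(Z^2>\nu)\le1/\nu$ completes the proof of (5.1).

For $\beta\in(0,1)$, choose $d_\pm$ with $\tilde H_{\mathbf w}(d_\pm)=\beta\pm\nu^{-1/3}$, taking $d_\pm=\pm\infty$ if the value falls outside $(0,1)$. By (5.1) and Chebyshev's inequality, the $\beta$-quantile of $F^\circ$ lies in $[d_-,d_+]$, except with probability at most $C\nu^{-1/3}$. By (2.3), $\max_i\tilde D_i$ falls below that quantile with probability within $C\nu^{-1/3}$ of $\beta$.

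Take $\beta=1-\alpha$ for the modified Max-D test. For the modified Min-D test, take $\beta=\alpha$ and use the sign symmetry that gave (2.1). ∎

## 6 Concluding Remarks

Under normal errors, three notions of bootstrap validity hold in three different ranges. For balanced designs with $n\to\infty$, and uniformly in the variances:

- The joint distribution function can be estimated consistently exactly when $\log k=o(n^{1/2})$.
- Max-D and Min-D are asymptotically exact precisely when $\log k=o(n^{2/3})$.
- Max-D asymptotically keeps any level $\alpha<1/2$ for every $k$.

Beyond the second threshold, Min-D rejects a true null hypothesis with probability tending to one, even for equal variances. Algorithm 1 removes this distortion at the cost of one degree of freedom per treatment.

The failure requires $k\to\infty$, so it does not conflict with the simulations of Halder, Mondal and Kumar (2025), which use $k\le4$. We do not claim that the rate $n^{-1/3}$ in Theorems 2 and 4 is optimal. Power and non-normal errors are not treated here.

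## Appendix

We use the following standard results, where $V\sim\chi^2_m/m$. The first two follow from the gamma moment generating function, the gamma density and Stirling's formula.

**(A1)** For $0<\varepsilon\le1$ and $0\le\lambda<m/2$,

$$P(|V-1|>\varepsilon)\le2e^{-m\varepsilon^2/8},\qquad Ee^{\lambda(V-1)}\le e^{\lambda^2/(m-2\lambda)}.$$

**(A2)** The total variation distance between $V$ and $N(1,2/m)$ is at most $Cm^{-1/2}$. If $s\downarrow0$ and $ms^2\to\infty$, then $\log P(1+s\le V\le1+2s)\sim-ms^2/4$. For fixed $x>1$ and $m\to\infty$, $\log P(V\ge x)\sim-m(x-1-\log x)/2$.

**(A3)** (Brascamp and Lieb 1976.) If a density on an interval is $e^{-W}$ with $W''>0$, then $\operatorname{Var}f\le E[f'^2/W'']$ for bounded, locally Lipschitz $f$. For $m>2$, this gives

$$\operatorname{Var}f(V)\le\frac{2}{m-2}\,E[V^2f'(V)^2].$$

**(A4)** (Ehrhard 1983.) For the standard Gaussian measure $\Gamma$, nonempty convex sets $A,B$ and $0<s<1$,

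$$\Phi^{-1}\big(\Gamma(sA+(1-s)B)\big)\ge s\,\Phi^{-1}(\Gamma(A))+(1-s)\,\Phi^{-1}(\Gamma(B)).$$

**Proof of Lemma 1.** (a) With probability tending to one, all $V_i$ exceed $1/4$. On this event, each coordinate $(Z_i-y_iZ_0)/\sqrt{V_i+y_i^2}$ is at most twice a standard normal variable in absolute value. Fix $K>2$. Truncating all $t_i$ to $[-KL,KL]$ then changes $H_{\mathbf y}$ by at most $2k^{1-K^2/4}+o(1)$, uniformly in $\mathbf y$.

For $|t_i|\le KL$ and $|z|\le K$,

$$|u(t_i,z,y_i',v)-u(t_i,z,y_i,v)|\le|y_i'-y_i|(|z|+|t_i|)\le y_i\eta,$$

where $\eta=K(1+L)\max_i|y_i'/y_i-1|\to0$. Thus

$$h_{\mathbf y}(\mathbf t,z-\eta)\le h_{\mathbf y'}(\mathbf t,z)\le h_{\mathbf y}(\mathbf t,z+\eta).$$

Integration gives $|H_{\mathbf y'}(\mathbf t)-H_{\mathbf y}(\mathbf t)|\le\eta+2\bar\Phi(K)$. Pass to the limit, and then let $K\to\infty$.

(b) Combine (2.3) with (a), using $L|\sqrt{V_0}-1|\xrightarrow{P}0$. ∎

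**Proof of Lemma 2.** Atypical values of $V_i$ contribute $o(1/k)$ to $p$. For typical values,

$$u(d,z,y,v)=yz+d\sqrt{1+y^2}\,(1+O(\varepsilon_0)).$$

Since $\bar\Phi^{-1}((1+o(1))/k)\sim L$, we obtain $d_z\sim L/\sqrt{1+y^2}$ and the first assertion.

Put $z'=z-\theta y/(1+y^2)$. For fixed $x$, uniformly over typical $v$,

$$u(d_z,x,ry,v)-u(d_z,z,y,v)\to y(x-z').$$

As $u\to\infty$, the ratio $\bar\Phi(u+s)/\bar\Phi(u)$ tends to $0$ for $s>0$ and to $\infty$ for $s<0$. Hence $k\,p(d_z,x,ry)$ tends to $0$ for $x>z'$ and to $\infty$ for $x<z'$. It follows that $H_{ry}(d_z)\to P(Z>z')$. Now apply Lemma 1(b). ∎

**Proof of Lemma 3.** For any $\pi_i\in[0,1]$,

$$\sum_i\pi_i\prod_{j\ne i}(1-\pi_j)\le1,\tag{A5}$$

because the sum is the probability that exactly one of $k$ independent events occurs.

(a) Put $P_i=f_i(V_i)$ and $\pi_i=EP_i$. Telescoping gives

$$\operatorname{Var}\prod_i(1-P_i)=\prod_iE(1-P_i)^2-\prod_i(1-\pi_i)^2\le\sum_i\operatorname{Var}(P_i)\prod_{j\ne i}E(1-P_j)^2.$$

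By (A3), $\operatorname{Var}P_i\le2A\pi_i/(\nu-2)$. Also $E(1-P_j)^2\le1-\pi_j$. Now use (A5).

(b) Let $f(s)=\prod_i(1-s\pi_i)$. By (A5), $-sf'(s)\le1$ on $(0,1]$. Hence $f(1-\varepsilon)-f(1)\le-\log(1-\varepsilon)\le2\varepsilon$. Changing one factor at a time gives $\prod_i(1-\pi_i')\le f(1-\varepsilon)+\sum_ie_i$. ∎

**Proof of Lemma 4.** The first assertions follow from $a^2+b^2=1$ and $v+q^2y^2=\rho^2(v+y^2)$.

Let $x\ge0$. Since $1-\rho^2=b^2(1-q^2)$, the factor $\omega$ is the quotient of the Mills ratios at $\rho x$ and at $x$. On $[0,\infty)$, the function $\bar\Phi(x)/\phi(x)$ decreases and $x\bar\Phi(x)/\phi(x)$ increases. So $\omega$ lies between $1$ and $1/\rho$.

Let $x<0$. Then $\omega=\Phi(\rho|x|)/\Phi(|x|)$. This lies between $1$ and $\rho$, because $\Phi(t)$ increases and $\Phi(t)/t$ decreases for $t>0$. ∎
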